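# Antithetic Multilevel Monte-Carlo methods for nested expectations: a short proof of optimal complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bourgey, De Marco, Gobet and Zhou [BDGZ20] proved that the antithetic Multilevel Monte-Carlo (MLMC) estimator of $\mathbb E[g(\mathbb E[f(X,Y)|X])]$ reaches mean-squared error $\mathcal O(\epsilon^2)$ at cost $\mathcal O(\epsilon^{-2})$ when $g$ is only piecewise smooth. We give a short, self-contained proof of this theorem, with the same assumptions and the same allocation of samples. A pointwise Taylor bound absorbs the singularities of $g$ into a weight that does not depend on the level. Hölder's inequality then yields a single estimate which controls both the bias and the variance.

## 1 Introduction

Many risk computations apply a nonlinear function to a conditional expectation that must itself be simulated. They lead to nested expectations

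$$I:=\mathbb E\big[g(E_f(X))\big],\qquad E_f(x):=\mathbb E[f(x,Y)], \tag{1.1}$$

where $X,Y$ are independent random vectors and $f,g$ are real-valued measurable functions. The outer function often has kinks: for the cost of Initial Margin, it is the absolute value. The main result of [BDGZ20], their Theorem 2.6, says that kinks do not prevent the antithetic version of Giles's MLMC method [Gil08, Gil15] from attaining complexity $\mathcal O(\epsilon^{-2})$, as long as $E_f(X)$ is rarely close to them.

The original proof estimates the bias and the variance separately. Each estimate introduces a cut-off around the singularities, divides the probability space into three events, and optimizes over the cut-off and two auxiliary exponents. Burkholder's inequality and the Multilevel complexity theorem are also invoked. Giles and Goda [GG19] use a similar localization for a maximum of conditional expectations. Haji-Ali and Spence [HS23] bound the moments of the antithetic difference for a smooth function plus finitely many positive parts, under a linear small ball condition.

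Our proof rests on two observations. First, the allocation in the theorem leaves room to spare. It has the form $M_l=M_02^{-(1+a)l}$ and is derived in [BDGZ20] from a variance of order $2^{-(1+2a)l}$, but a variance of order $2^{-(1+s)l}$ with any $s>a$ is enough. Second, for $s<2a$ no cut-off is needed. At each regular point $x$, the function $g$ satisfies the Taylor bound of a $C^{1+s}$ function, with a constant that grows like the power $-s$ of the distance from $x$ to the singularities. Hölder's inequality integrates this constant, and in doing so explains the value of $a$.

The ingredients have precedents. Cancelling the linear Taylor term is the usual argument for smooth $g$, see [Gil15, Section 9] and Giorgi, Lemaire and Pagès [GLP18, Proposition 4.2]. The closest work in method is that of Alfonsi, Cherchali and Infante Acevedo [ACI21]. For a maximum of conditional expectations, they replace localization by an integrability assumption involving negative powers of the gaps between the competing terms, and then analyse bias and variance separately. Goda, Hironaka and Iwamoto [GHI20] combine a Taylor bound of fractional order with Hölder's inequality when $g$ is the logarithm. That a second-moment estimate also controls the bias is noted in [GG19, Remark 1]. None of these results covers the assumptions of [BDGZ20]. Our contribution is to reduce the full theorem, including its allocation, to one weighted inequality, which we prove from scratch.

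Sections 2.1 and 2.2 contain the whole proof. Two complements, which the proof does not use, recover further results of [BDGZ20]: the bounded variation case in Section 2.3, and their exact bias and variance exponents in Appendix A.

**Notations.** We write $\|A\|_q:=\mathbb E[|A|^q]^{1/q}$ for a random variable $A$, $\|\cdot\|_\infty$ for the supremum norm, and $\wedge$, $\vee$ for minimum and maximum. Statements of [BDGZ20] are numbered as in the preprint of January 7, 2020.

## 2 Theoretical methodology

We work under the three assumptions of [BDGZ20].

**Assumption 2.1.** *There are a finite set $D\subset\mathbb R$ and an exponent $\eta\in(0,1]$ such that the continuous function $g$ has a bounded, $\eta$-Hölder derivative on each connected component of $\mathbb R\setminus D$.*

**Assumption 2.2.** *The variable $f(X,Y)$ belongs to $L^p$ for some $p>2$.*

**Assumption 2.3** (Small ball estimate)**.** *For some $\nu,K_\nu,z_0>0$,*

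$$\mathbb P\big(\operatorname{dist}(E_f(X),D)\le z\big)\le K_\nu z^\nu,\qquad 0<z<z_0 .$$

In particular, $g$ is Lipschitz with constant $\|g'\|_\infty$, and $E_f(X)\notin D$ almost surely. We set

$$a:=\frac{(p-2)\nu}{4(p+\nu)}\wedge\frac\eta2\ \in\Big(0,\frac12\Big]. \tag{2.1}$$

### 2.1 Multilevel Monte-Carlo estimator

Take i.i.d. copies $(Y_j)_{j\ge1}$ of $Y$, independent of $X$, and put

$$\hat E_n:=\frac1n\sum_{j=1}^n f(X,Y_j),\qquad \tilde E_n:=\frac1n\sum_{j=n+1}^{2n}f(X,Y_j),$$

so that $\hat E_{2n}=\frac12(\hat E_n+\tilde E_n)$. With $n_l=n_02^l$, define

$$\Delta_0:=g(\hat E_{n_0}),\qquad \Delta_l:=g(\hat E_{n_l})-\tfrac12g(\hat E_{n_{l-1}})-\tfrac12g(\tilde E_{n_{l-1}}),\quad l\ge1 .$$

The antithetic estimator is

$$\hat I^{\rm ML}:=\sum_{l=0}^L\frac1{M_l}\sum_{m=1}^{M_l}\Delta_l^{(m)},$$

where the $\Delta_l^{(m)}$ are all independent and $\Delta_l^{(m)}$ has the law of $\Delta_l$. Its cost is $\mathbf C:=\sum_{l=0}^Ln_lM_l$. The expectations of the $\Delta_l$ telescope, so

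$$\mathbf{MSE}:=\mathbb E\big[(\hat I^{\rm ML}-I)^2\big]=\big(\mathbb E[g(\hat E_{n_L})]-I\big)^2+\sum_{l=0}^L\frac{\mathbf{Var}(\Delta_l)}{M_l}. \tag{2.2}$$

Both terms will be controlled by the Taylor remainder

$$R_n:=g(\hat E_n)-g(E_f(X))-g'(E_f(X))\,\delta_n,\qquad \delta_n:=\hat E_n-E_f(X).$$

**Proposition 2.4** (Remainder estimate)**.** *Suppose that Assumptions 2.1–2.3 hold, and let $0<s<2a$. There is a constant $\kappa$ such that*

$$\mathbb E[R_n^2]\le\frac{\kappa}{n^{1+s}},\qquad n\ge1. \tag{2.3}$$

We prove this in Section 2.2, with an explicit $\kappa$. It gives the main theorem, in which we spell out the choice of $M_0$ and $L$ and the rounding of $M_l$ to an integer.

**Theorem 2.5** ([BDGZ20, Theorem 2.6])**.** *Suppose that Assumptions 2.1–2.3 hold, and fix any integer $n_0\ge1$. For $0<\epsilon\le\frac12$, take*

$$M_0=\lceil\epsilon^{-2}\rceil,\qquad L=\Big\lfloor\frac{\log_2M_0}{1+a}\Big\rfloor,\qquad n_l=n_02^l,\qquad M_l=\big\lceil M_02^{-(1+a)l}\big\rceil,\quad 0\le l\le L,$$

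*with $a$ given by (2.1). Then $\mathbf{MSE}=\mathcal O(\epsilon^2)$ and $\mathbf C=\mathcal O(\epsilon^{-2})$ as $\epsilon\to0$.*

Here $L$ is simply the last level at which $M_02^{-(1+a)l}\ge1$.

*Proof of Theorem 2.5.* We use (2.3) with $s=3a/2<1$.

▷ *Bias.* Since $g'$ is bounded and $\mathbb E[\delta_n|X]=0$, we have

$$\mathbb E[g(\hat E_n)]-I=\mathbb E[R_n]. \tag{2.4}$$

The squared bias is therefore at most $\mathbb E[R_{n_L}^2]\le\kappa2^{-(1+a)L}$. By the choice of $L$, this is at most $2^{1+a}\kappa/M_0\le3\kappa/M_0$.

▷ *Variance.* For $l\ge1$, subtracting an affine function from $g$ leaves $\Delta_l$ unchanged. Subtracting the tangent at $E_f(X)$ gives

$$\Delta_l=R_{n_l}-\tfrac12R_{n_{l-1}}-\tfrac12\tilde R_{n_{l-1}}, \tag{2.5}$$

where $\tilde R_n$ is the remainder built from $\tilde E_n$ and has the law of $R_n$. Hence

$$\|\Delta_l\|_2\le\|R_{n_l}\|_2+\|R_{n_{l-1}}\|_2\le3\sqrt\kappa\,2^{-(1+s)l/2}.$$

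Also $\mathbf{Var}(\Delta_0)<\infty$, because $g$ is Lipschitz and $f(X,Y)\in L^2$. As $s-a=a/2$, equation (2.2) yields

$$\mathbf{MSE}\le\frac1{M_0}\Big(3\kappa+\mathbf{Var}(\Delta_0)+9\kappa\sum_{l\ge1}2^{-al/2}\Big)=\mathcal O(\epsilon^2).$$

▷ *Cost.* For $l\le L$ we have $M_02^{-(1+a)l}\ge1$, so rounding up at most doubles this number. Thus $\mathbf C\le2n_0M_0\sum_{l\ge0}2^{-al}=\mathcal O(\epsilon^{-2})$. □

### 2.2 Proof of the remainder estimate in Proposition 2.4

Let $[g']_\eta$ be the largest Hölder constant of $g'$ over the components of $\mathbb R\setminus D$, and set

$$\Lambda:=[g']_\eta\vee2\|g'\|_\infty,\qquad \rho(x):=1\wedge\operatorname{dist}(x,D),$$

with $\rho\equiv1$ if $D$ is empty. The following deterministic bound takes care of the singularities.

**Lemma 2.6.** *For $x\notin D$, $h\in\mathbb R$ and $0<s\le\eta$,*

$$|g(x+h)-g(x)-g'(x)h|\le\Lambda\,\frac{|h|^{1+s}}{\rho(x)^s}.$$

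*Proof.* If $|h|<\rho(x)$, the segment from $x$ to $x+h$ avoids $D$, and the mean value theorem bounds the left-hand side by $\Lambda|h|^{1+\eta}\le\Lambda|h|^{1+s}$. This suffices since $\rho\le1$. If $|h|\ge\rho(x)$, the Lipschitz property bounds it by $\Lambda|h|\le\Lambda|h|\,(|h|/\rho(x))^s$. □

We also need the classical Marcinkiewicz–Zygmund bound for a sample mean. We include a known direct argument (compare [Cha07] for a version with exchangeable pairs). Put $\xi_j:=f(X,Y_j)-E_f(X)\in L^p$.

**Lemma 2.7.** *For $n\ge1$, we have $\|\delta_n\|_p\le C_p/\sqrt n$, where $C_p:=\sqrt{2(p-1)}\,\|\xi_1\|_p$.*

*Proof.* Let $S=\xi_1+\dots+\xi_n=n\delta_n$, $T=S-\xi_1$ and $\varphi(t)=t|t|^{p-2}$. The variable $\xi_1$ is centered given $(X,Y_2,\dots,Y_n)$. Hence $\mathbb E[\xi_1\varphi(T)]=0$ and, by Jensen's inequality, $\|T\|_p\le\|S\|_p$. Exchangeability of the $\xi_j$, the mean value theorem and Hölder's inequality give in turn

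$$\begin{aligned}\|S\|_p^p&=n\,\mathbb E\big[\xi_1(\varphi(S)-\varphi(T))\big]\\&\le(p-1)\,n\,\mathbb E\big[\xi_1^2\,(|S|^{p-2}+|T|^{p-2})\big]\le n\,C_p^2\,\|S\|_p^{p-2}.\end{aligned}$$

Therefore $\|S\|_p^2\le nC_p^2$. □

*Proof of Proposition 2.4.* Write $\rho$ for $\rho(E_f(X))$. With $K:=K_\nu\vee(1\wedge z_0)^{-\nu}$, Assumption 2.3 gives $\mathbb P(\rho\le z)\le Kz^\nu$ for all $z>0$. Consequently, for $0<r<\nu$,

$$\mathbb E[\rho^{-r}]\le1+K\int_1^\infty t^{-\nu/r}\,\mathrm dt=1+\frac{Kr}{\nu-r}.$$

By (2.1), the condition $s<2a$ says exactly that

$$s<\eta\qquad\text{and}\qquad\frac{2+2s}p+\frac{2s}\nu<1. \tag{2.6}$$

There is thus an $r\in(0,\nu)$ with $\frac{2+2s}p+\frac{2s}r=1$. Lemma 2.6, Hölder's inequality and Lemma 2.7 now give

$$\mathbb E[R_n^2]\le\Lambda^2\,\mathbb E\big[|\delta_n|^{2+2s}\rho^{-2s}\big]\le\Lambda^2\,\|\delta_n\|_p^{2+2s}\,\mathbb E[\rho^{-r}]^{2s/r}\le\frac\kappa{n^{1+s}},$$

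where

$$\kappa:=\Lambda^2C_p^{2+2s}\Big(1+\frac{Kr}{\nu-r}\Big)^{2s/r}. \tag{2.7}$$

This proves Proposition 2.4, and with it Theorem 2.5. □

### 2.3 An alternative set of hypotheses

A second complexity theorem is obtained in [BDGZ20] from another pair of bias and variance estimates, based on an inequality of Avikainen [Avi09]. It also follows from Proposition 2.4, through the classical representation of $g$ as a mixture of call payoffs.

**Theorem 2.8** ([BDGZ20, Theorem 2.15])**.** *Suppose that $g$ is a primitive of a function of bounded variation on $\mathbb R$, that $E_f(X)$ has a bounded density $\chi$, and that Assumption 2.2 holds. Then the conclusion of Theorem 2.5 holds with $a=\frac{p-2}{4(p+1)}$.*

*Proof.* Choose the version $g'(x)=c+\mu((-\infty,x])$, where $\mu$ is a finite signed measure. Let $R_n^u$ be the remainder associated with $g_u(x)=(x-u)^+$ and $g_u'=\mathbf 1_{[u,\infty)}$. By Fubini's theorem, $R_n=\int R_n^u\,\mu(\mathrm du)$.

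Each $g_u$ satisfies Assumptions 2.1 and 2.3 with $D=\{u\}$, $\eta=\nu=z_0=1$, $\Lambda=2$ and $K_\nu=2\|\chi\|_\infty$. The constant (2.7) is therefore independent of $u$. For $0<s<2a$, Minkowski's inequality gives

$$\|R_n\|_2\le|\mu|(\mathbb R)\,\sqrt\kappa\,n^{-(1+s)/2}.$$

The proof of Theorem 2.5 uses only such an estimate and the fact that $g$ is Lipschitz with $g'$ bounded, so it applies unchanged. □

## 3 Conclusion

The optimal complexity of the antithetic estimator follows from one $L^2$ bound on a Taylor remainder. The bias is the mean of this remainder, and each level correction is a combination of three such remainders. The singularities enter only through a negative moment of their distance to $E_f(X)$, and the exponent in the allocation comes from the Hölder condition (2.6).

## A The limiting bias and variance exponents

Proposition 2.4 stops short of $s=2a$, which Theorem 2.5 does not need. For completeness, we show that a cut-off in the spirit of [BDGZ20], applied to $R_n$, recovers their Propositions 2.4 and 2.5 together.

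**Proposition A.1.** *Under Assumptions 2.1–2.3, for $k\in\{1,2\}$,*

$$\mathbb E[|R_n|^k]=\mathcal O\big(n^{-k(1+s_k)/2}\big),\qquad s_k:=\frac{(p-k)\nu}{k(p+\nu)}\wedge\eta .$$

*Consequently, $|\mathbb E[g(\hat E_n)]-I|=\mathcal O(n^{-(1+s_1)/2})$ and $\mathbf{Var}(\Delta_l)=\mathcal O(n_l^{-(1+s_2)})$.*

*Proof.* Write again $\rho$ for $\rho(E_f(X))$, and let $z>0$. The proof of Lemma 2.6 gives $|R_n|\le\Lambda|\delta_n|^{1+s_k}$ when $|\delta_n|<\rho$, and $|R_n|\le\Lambda|\delta_n|$ otherwise. In the second case, either $\rho\le|\delta_n|\le z$ or $|\delta_n|>z$. Hence

$$\Lambda^{-k}|R_n|^k\le|\delta_n|^{k(1+s_k)}+z^k\mathbf 1_{\rho\le z}+z^{k-p}|\delta_n|^p$$

(if $\Lambda=0$, there is nothing to prove). Since $k(1+s_k)<p$, Lemma 2.7 shows that the first term has expectation $\mathcal O(n^{-k(1+s_k)/2})$. Choose $z$ so that $z^{p+\nu}=n^{-p/2}$. The other two terms then have total expectation at most

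$$(K+C_p^p)\,z^{k+\nu}=(K+C_p^p)\,n^{-\frac12\left(k+\frac{(p-k)\nu}{p+\nu}\right)}\le(K+C_p^p)\,n^{-k(1+s_k)/2}.$$

The two consequences follow from (2.4) and (2.5). □
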